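# A Counting Proof of Occam's Razor for Noisy Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A noise-tolerant Occam algorithm, as defined by Sakakibara [Sak90], finds a simple hypothesis that disagrees with few examples of a noisy sample. The main result of [Sak90] is that such an algorithm makes a concept class polynomially learnable under classification noise. It comes in a length-based and a dimension-based form, and the proofs quote Hoeffding's inequality and a Vapnik–Chervonenkis deviation bound. We give short, self-contained proofs. Length-based learnability follows from one identity. The dimension-based theorem follows, with a smaller sample, from one count: draw a few extra examples and ask that a bad hypothesis disagree with *all* of them. We also show that the length-based theorem is false as printed, and we prove it in corrected form.

## 1 Introduction

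A simple hypothesis that explains many random examples is likely to explain the next one. Blumer, Ehrenfeucht, Haussler and Warmuth proved this in Valiant's model [Val84], measuring simplicity by description length [BEHW87] or by VC dimension [BEHW89]. Sakakibara [Sak90] carried both versions over to the classification noise of Angluin and Laird [AL88]. These are Theorems 1 and 2 of [Sak90], and we keep that numbering.

Most of the work behind these theorems lies in the deviation bound quoted from [BEHW89]. The usual proof of such a bound introduces a second, "ghost" sample [VC71] and makes two tail estimates. One shows that the ghost sample is typical for a bad hypothesis. The other shows that a random split of the two samples is rarely unbalanced. The recent elementary proof of Portier [Por26] replaces the first estimate by a convexity argument, and uses the sub-Gaussian bound for sums of random signs in the second.

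Our proof makes neither estimate. We require every ghost example to be a disagreement, and then both probabilities are bounded by plain products. We obtain the following.

- Theorem 2 of [Sak90] holds as printed, and its factor $\epsilon^{-3}$ can be lowered to $\epsilon^{-2}$.
- Theorem 1 of [Sak90] is false as printed. One call of the algorithm can fail when the true noise rate is well below its upper bound, and one constant is too small. We prove its conclusion for every admissible noise rate by calling the algorithm repeatedly on the same sample. The printed sample size then suffices for $\epsilon\le 2/5$. We also prove the corrected statement for one call.
- Either kind of algorithm yields polynomial learnability for every noise bound below $1/2$.

## 2 Polynomial Learnability

Let $H$ be a class of subsets of a domain $X$, and let $P$ be a distribution on $X$. Concepts are represented by strings over an alphabet $\Gamma$, and the *size* of a concept is the length of its representation. The target $c\in H$ has size at most $n$. The *error* of $h\subseteq X$ is $\operatorname{err}(h)=P(h\triangle c)$.

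Fix $0<\epsilon,\delta<1$, and call $h$ *bad* if $\operatorname{err}(h)>\epsilon$. An algorithm *succeeds* if it returns a hypothesis in $H$ that is not bad. The class is *polynomially learnable* if some algorithm, running in time polynomial in the length of the sample, succeeds with probability at least $1-\delta$ for every $c$ and $P$, using a sample of size $m$ polynomial in $1/\epsilon$, $1/\delta$ and $n$. When the noise rate is bounded by $\eta_b<1/2$, the polynomial may also depend on $1/(1-2\eta_b)$.

As usual, the events considered are assumed measurable.

## 3 Occam's Razor and a Counting Lemma

Without noise, the razor is a union bound over short hypotheses [BEHW87], or over the ways in which hypotheses cut a double sample [BEHW89]. With noise we must also exclude bad hypotheses that are only nearly consistent.

**Counting with extra examples** The *trace* of a set $F$ on a sequence $z_1,\dots,z_k$ is $\{i:z_i\in F\}$.

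**Lemma 1** *Let $0<t<q<1$ and $r=\lfloor m(q-t)/(1-q)\rfloor$. Let $z_1,z_2,\dots$ be independent with distribution $\mu$. Let $\mathcal F$ be a family of sets, each of measure at least $q$, with at most $N$ traces on any $m+r$ points. Let $B$ be the event that some $F\in\mathcal F$ contains at most $tm$ of $z_1,\dots,z_m$. Then*

$$\Pr(B)\le \frac qt\,N e^{-2(q-t)^2m}.$$

*Proof.* Let $B'$ be the event that some trace on $z_1,\dots,z_{m+r}$ has at most $tm+r$ elements and contains the last $r$ indices. With $u_j=(tm+j)/(m+j)$, we claim that

$$q^r\Pr(B)\ \le\ \Pr(B')\ \le\ N\,u_1u_2\cdots u_r. \tag{1}$$

For the left inequality, fix $z_1,\dots,z_m$ and a set $F$ witnessing $B$. The next $r$ points all fall in $F$ with probability at least $q^r$, and then $B'$ occurs.

For the right inequality, symmetry lets us replace the last $r$ indices by $r$ indices drawn at random without replacement. Fix all the points. A given trace with at most $tm+r$ elements contains the drawn indices with probability at most $u_ru_{r-1}\cdots u_1$, and there are at most $N$ traces. This proves (1).

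It remains to evaluate the product. We have $u_j\le u$ exactly when $j\le m(u-t)/(1-u)$. Since $u(1-u)\le 1/4$,

$$\sum_{j=1}^r\ln\frac q{u_j}=\int_t^q\Big\lfloor\frac{m(u-t)}{1-u}\Big\rfloor\frac{du}u\ \ge\ \int_t^q\Big(4m(u-t)-\frac1u\Big)du=2(q-t)^2m-\ln\frac qt.\qquad\square$$

Extra points and random rearrangement go back to [VC71]. Ghost samples of a different size appear in [Dev82, KPW92, LLM21]. For a single set, Chernoff bounds have been proved by asking that all of $r$ chosen trials succeed [SSS95, IK10, LL14]. Inequality (1) combines these ideas in a way we have not seen elsewhere.

**Counting traces** A family *shatters* a set $I$ if every subset of $I$ is the intersection of $I$ with a member of the family. Its *VC dimension* is the largest size of a shattered set. The next lemma is that of Sauer and Shelah [Sau72, She72]. For completeness we include the proof due to Pajor [Paj85].

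**Lemma 2** *Let $0<\lambda<1$ and $d\ln(1/\lambda)\le\lambda m$. A class of VC dimension at most $d$ has at most $e^{3\lambda m}$ traces on any $2m$ or fewer points.*

*Proof.* A family $\mathcal T$ of subsets of a finite set shatters at least $|\mathcal T|$ sets. This is clear if $|\mathcal T|\le1$. Otherwise split $\mathcal T$ into two nonempty parts according to membership of some element $i$, and apply induction to each. A set $I$ shattered by either part omits $i$ and is shattered by $\mathcal T$. If both parts shatter $I$, then $\mathcal T$ also shatters $I\cup\{i\}$. So the two counts add.

The traces shatter no set of more than $d$ indices. Hence their number is at most $\sum_{i\le d}\binom{2m}i\le\lambda^{-d}(1+\lambda)^{2m}\le e^{3\lambda m}$. $\square$

## 4 Noise-Tolerant Occam Algorithms

**Classification noise model** Each example is drawn from $P$ and labeled by $c$. Its label is then flipped with probability $\eta\le\eta_b<1/2$. All these choices are independent. Let $D(h)$ be the number of examples in the sample with which $h$ disagrees. The set $F_h$ of labeled points with which $h$ disagrees has probability

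$$\eta+(1-2\eta)\operatorname{err}(h). \tag{2}$$

Fix a polynomial $p$ with $p(n)\ge1$ and a constant $0\le\alpha<1$.

> A *noise-tolerant Occam algorithm* $A$ receives $n,\epsilon,\eta_b$ and the sample, and runs in time polynomial in the length of the sample. It returns some $h\in H$ with $D(h)\le\tau m$, except that it may give up if $D(c)>\tau m$.
>
> 1. It is *length-based* if $\tau=\eta_b+\epsilon(1-2\eta_b)/2$, the alphabet satisfies $2\le|\Gamma|<\infty$, and every output has size at most $p(n)m^\alpha$.
> 2. It is *dimension-based* if $\tau=\eta_b+\epsilon(1-2\eta_b)/4$ and, for a fixed target and fixed parameters, the possible outputs form a class of VC dimension at most $p(n)m^\alpha$.

The definitions in [Sak90] do not mention giving up. We allow it because some noisy samples admit no hypothesis meeting the threshold. This only weakens the assumption on $A$.

To cope with an unknown $\eta$, let $A^*$ be the following procedure.

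> For $k=0,1,2,\dots$ with $k<m/2$, call $A$ on the given sample, with $1/m$ in place of $\epsilon$ and $(k+\frac14)/m$ in place of $\eta_b$. Return the first hypothesis obtained.

Every labeling can occur at a positive noise rate, so each call has a legitimate input. There are at most $m$ calls, so $A^*$ runs in polynomial time. Call $k$ has $k<\tau m<k+1$, and call $D(c)$ cannot give up. Therefore

$$\text{if } D(c)<m/2,\text{ then } A^* \text{ returns some } h \text{ with } D(h)\le D(c). \tag{3}$$

Trying successive noise bounds is an old device; compare [AL88] and Sakakibara's later paper [Sak93].

**Length-based algorithms** Put

$$M(K)=\max\left[\frac4{\epsilon^2(1-2\eta_b)^2}\ln\frac2\delta,\ \left(\frac{K\,p(n)\ln|\Gamma|}{\epsilon^2(1-2\eta_b)^2}\right)^{\frac1{1-\alpha}}\right].$$

Theorem 1 of [Sak90] asserts that one call of $A$ suffices whenever $\eta\le\eta_b$ and $m\ge M(1)$. Counterexamples appear at the end of this section. The corrected statement is as follows.

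**Theorem 1** *Let $A$ be length-based.*

*(a) For every $\eta\le\eta_b$, the algorithm $A^*$ succeeds with probability at least $1-\delta$ provided that*

$$\tfrac12\epsilon(1-2\eta_b)^2m\ \ge\ p(n)m^\alpha\ln|\Gamma|+\ln(2/\delta). \tag{4}$$

*This holds if $m\ge M(4)$, and also if $m\ge M(1)$ and $\epsilon\le2/5$. In particular, $H$ is polynomially learnable under classification noise.*

*(b) If $\eta=\eta_b$ and $m\ge M(4)$, one call of $A$ succeeds with probability at least $1-\delta$.*

*Proof.* Put $\ell=p(n)m^\alpha$. There are at most $2|\Gamma|^\ell-1$ hypotheses of size at most $\ell$.

(a) Let $\beta=1-2\eta$, and view $(1+\beta)^{D(c)-D(h)}$ as a product over the examples. An example outside $h\triangle c$ contributes $1$. An example inside contributes, on average,

$$\frac{1+\beta}2\cdot\frac1{1+\beta}+\frac{1-\beta}2\,(1+\beta)=1-\frac{\beta^2}2 .$$

Hence every bad set $h$ satisfies

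$$\Pr[D(h)\le D(c)]\le \mathbb E\,(1+\beta)^{D(c)-D(h)}=\Big(1-\frac{\beta^2}{2}\operatorname{err}(h)\Big)^m\le e^{-\epsilon\beta^2m/2}.$$

Apply this to the bad hypotheses of size at most $\ell$ and to the set $X\setminus c$. Except with probability at most $2|\Gamma|^\ell e^{-\epsilon\beta^2m/2}\le\delta$, they all have more disagreements than $c$. For $X\setminus c$ this says that $D(c)<m/2$, so $A^*$ succeeds by (3).

Finally, $m\ge M(K)$ bounds the right side of (4) by $(\frac1K+\frac14)\epsilon^2(1-2\eta_b)^2m$. This gives both sufficient conditions.

(b) For a single set, the factor $q/t$ in Lemma 1 can be dropped. Indeed, joining $k$ independent samples gives $\Pr(B)^k\le(q/t)e^{-2(q-t)^2km}$, and we take $k$th roots and let $k\to\infty$.

Put $s=\epsilon(1-2\eta)/2$. Apply this bound to the set of correctly labeled points, and, using (2), to $F_h$ for a bad $h$. We get

$$\Pr[D(c)>(\eta+s)m]\le e^{-2s^2m},\qquad \Pr[D(h)\le(\eta+s)m]\le e^{-2s^2m}, \tag{5}$$

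the first being trivial when $\eta=0$. Since $\tau=\eta+s$, the call fails with probability at most $2|\Gamma|^\ell e^{-2s^2m}$. This is at most $\delta$, because $m\ge M(4)$ makes both $\ell\ln|\Gamma|$ and $\ln(2/\delta)$ at most $s^2m$. $\square$

Part (a) uses neither lemma. Its calculation is an exponential moment of the standard kind, and the resulting order $1/(\epsilon(1-2\eta_b)^2)$ for finite classes is due to Laird [Lai88]. Part (b) is the argument of [AL88, Sak90], with Hoeffding's bound obtained from Lemma 1.

**Dimension-based algorithms**

**Theorem 2** *Let $A$ be dimension-based and let $\eta\le\eta_b\le\epsilon/4$. One call of $A$ succeeds with probability at least $1-\delta$ provided that*

$$m\ge\max\left[\frac{32}{\epsilon^2}\ln\frac4\delta,\ \left(\frac{32\,p(n)}{\epsilon^2}\ln\frac{32}{\epsilon^2}\right)^{\frac1{1-\alpha}}\right].$$

The sample size in [Sak90] is at least $\frac{128}{\epsilon^3}\ln\frac{16}\delta$ and at least $\big(\frac{256p(n)}{\epsilon^3}\ln\frac{256}{\epsilon^3}\big)^{1/(1-\alpha)}$. So this statement contains Theorem 2 of that paper.

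*Proof.* Put $\lambda=\epsilon^2/32$, and note that $\eta+\epsilon/8<\tau\le\epsilon/2$. The call can fail in two ways.

First, $D(c)$ may exceed $\tau m$. Apply Lemma 1 to the single set of correctly labeled points, with $t=1-\tau>1/2$ and $q=t+\epsilon/8<1-\eta$. The probability is at most $2e^{-\lambda m}$.

Second, some bad possible output $h$ may have $D(h)\le\tau m\le\epsilon m/2$. By (2), the set $F_h$ has probability at least $\operatorname{err}(h)-\eta\ge3\epsilon/4$. Apply Lemma 1 to these sets with $t=\epsilon/2$ and $q=3\epsilon/4$, so that $r\le m$. On a fixed labeled sequence, the trace of $h$ determines that of $F_h$. Since $p(n)m^\alpha\ln(1/\lambda)\le\lambda m$, Lemma 2 allows $N=e^{3\lambda m}$. The probability is at most $\frac32e^{3\lambda m}e^{-4\lambda m}$.

The total is less than $4e^{-\lambda m}\le\delta$. $\square$

**Application: arbitrary noise bounds** The same count removes the restriction $\eta_b\le\epsilon/4$.

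**Theorem 3** *Let $A$ be dimension-based, $\eta\le\eta_b<1/2$ and $\epsilon\le1/2$. Put $s=\epsilon(1-2\eta_b)/2$. Then $A^*$ succeeds with probability at least $1-\delta$ provided that*

$$m\ge\max\left[\frac1{s^2}\ln\frac3\delta,\ \left(\frac{5p(n)}{s^2}\ln\frac5{s^2}\right)^{\frac1{1-\alpha}}\right].$$

*In particular, $H$ is polynomially learnable under classification noise.*

*Proof.* Put $\lambda=s^2/5$, $t=\eta+s$ and $q=\eta+2s\le1/2$. As in (5), $D(c)\le tm<m/2$ except with probability at most $e^{-2s^2m}$. When this holds, (3) shows that $A^*$ returns some $h$ with $D(h)\le tm$.

Consider the class of possible outputs of any one call. By (2) and the two lemmas, again with $r\le m$, it contains a bad $h$ with $D(h)\le tm$ with probability at most $2e^{3\lambda m-2s^2m}$. The number of calls is at most $m\le e^{\lambda m}/\lambda\le e^{2\lambda m}$, since $\ln(1/\lambda)\le\lambda m$. The total failure probability is at most $3e^{-s^2m}\le\delta$. $\square$

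**Counterexamples to the printed length-based statement** Both examples have $\eta=0$, so the algorithm never needs to give up.

*One call can fail at every sample size when $\eta<\eta_b$.* Let $X=\{a,b\}$, $H=\{\emptyset,\{a\}\}$, $c=\emptyset$ and $P(a)=1/8$. Take $\eta_b=1/4$ and $\epsilon=1/10$. Let $A$ return $\{a\}$ if it meets the threshold, and try $\emptyset$ otherwise. For every $m$, Markov's inequality gives $D(\{a\})\le m/4$ with probability at least $1/2$. In that event the output has error $1/8>\epsilon$.

*The size $M(1)$ can be too small even when $\eta=\eta_b$.* Take $\eta_b=0$, $\epsilon=0.49$, $\delta=1/4$, $p(n)=n$ and $\alpha=0$, with $n$ a large multiple of $5$. Let $P$ be uniform on $\{0,1\}^{2^n-1}$. Let $H$ consist of $c=\emptyset$ and the sets $h_j=\{x:x_j=1\}$, named by the binary strings of length $n$. Then $m=3n\ge M(1)$.

The counts $D(h_j)$ are independent. By the entropy estimate for binomial coefficients, each equals $m/5<\tau m$ with probability

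$$\binom m{m/5}2^{-m}\ge\frac{2^{-0.28m}}{m+1}=\frac{2^{-0.84n}}{3n+1}.$$

So with probability tending to $1$, some $h_j$ meets the threshold. The algorithm that tries all the $h_j$ before $\emptyset$ runs in time polynomial in the length of the sample, and it then returns a hypothesis of error $1/2>\epsilon$.

## 5 Concluding Remarks

Learnability from a length-based noise-tolerant Occam algorithm needs only the union bound of the noiseless razor, with $\epsilon$ replaced by $\epsilon(1-2\eta)^2/2$. For a dimension-based algorithm, the count (1) replaces both probabilistic results quoted in [Sak90].

We have not optimized the sample sizes in Theorems 2 and 3. In particular, the estimate $u(1-u)\le1/4$ in Lemma 1 is wasteful when $q$ is small. It would be interesting to know whether an equally short count can avoid the logarithmic factor that comes from Lemma 2.
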